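# THE LIMIT OF ASYMPTOTIC NORMALITY FOR THE MAXIMUM LIKELIHOOD ESTIMATOR IN HIGH-DIMENSIONAL LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Let $p$ be the dimension of a log-linear model and $\kappa$ the largest asymptotic variance of a fitted log expectation. Under Poisson or product multinomial sampling, all linear contrasts of the maximum likelihood estimator are asymptotically normal, after an explicit recentering and rescaling, if $\kappa\to0$ and $\limsup\kappa^2p/\log(1/\kappa)<16$. In the class of all log-linear models the constant 16 is sharp. If the ratio may tend to infinity, however slowly, then every probability distribution occurs as a limit, even in the model of no three-factor interaction. In decomposable models with boundedly many generators, normality persists as long as $\kappa\log p\to0$.

*AMS subject classifications.* Primary 62E20; secondary 62F12, 62H17.

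*Key words and phrases.* Log-linear models, dimension asymptotics, nonnormal limits, variance inflation, no three-factor interaction.

**1. Introduction.** Sauermann (1989) studied linear contrasts of the maximum likelihood estimator (mle) in decomposable log-linear models of growing dimension $p$ with boundedly many generators. He proved that the bootstrap is consistent if $\kappa p^{2/3}(\log p)^{1/3}\to0$, where $\kappa$ is the largest asymptotic variance of a fitted log expectation. In this range the mle can be badly biased. He left open whether its limit distribution can also be nonnormal.

We ask a broader question. Suppose that $\kappa\to0$, so that the linear part of every contrast satisfies the central limit theorem, and allow any centering and scaling. How large can $p$ be before the *shape* of the distribution ceases to be normal, and which shapes then appear?

For the class of all log-linear models the boundary is
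$$\kappa^2p=16\log(1/\kappa).$$

1. If $\kappa^2p\to0$, all contrasts are asymptotically normal with the classical variance. In particular Sauermann's question has a negative answer.
2. If $\kappa^2p/\log(1/\kappa)\to\theta\in(0,16)$, they are still asymptotically normal. The classical standard error can, however, be too small by the factor $\kappa^{-\theta/32}$, and this exponent is exact.
3. Nonnormal limits appear at $\theta=16$. For $\theta>16$ a contrast can converge to a fair coin toss.
4. If the ratio may be unbounded, every distribution is a limit.

Haberman (1977a, b) and Portnoy (1988) proved asymptotic normality in ranges where the bias is negligible. Expansions which retain a large bias were given by Mammen (1989) for robust regression and by Sauermann (1989). The latter also refers to a preprint of Ehm (1986), which we have not seen. The closest recent results are those of Lin, Su, Mou, Ding and Wainwright (2024) and Spokoiny (2026). For sample size $N$ they reach $p^{3/2}/N\to0$, the former up to logarithms. When $\kappa$ is of order $p/N$, this is the range $\kappa^2p\to0$. Our range is larger by a logarithmic factor, and no further extension is possible. In the added range the fitted and true expectations can differ by a power of $\kappa$, so the proof cannot rest on an expansion about the true parameter.

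Fan, Demirkaya and Lv (2019) found that conventional $p$-values in logistic regression can fail when $p$ is of order $N^{2/3}$. Normality with modified location and scale can hold much longer for special designs [Lei, Bickel and El Karoui (2018) and Zhao, Sur and Candès (2022)]. The nonnormal examples of Huber (1973) and Lei, Bickel and El Karoui (2018) have leverages which do not tend to zero. Ours have a different cause: the bias accumulated over many parameters removes nearly all the fitted mass from a few cells.

Section 2 fixes the notation and Section 3 states the results. Normal limits are proved in Section 4 and nonnormal limits in Section 5. Section 6 comments on the scope of the results.

**2. Preliminaries.** Let $n=(n_i:i\in I)$ be a table with positive expectation $m$. A log-linear model is a subspace $H\subset\mathbf R^I$ of dimension $p\ge2$ which contains $u=\log m$. Products and functions of vectors are taken componentwise.

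Under Poisson sampling the $n_i$ are independent, and we put $Z=\{0\}$. Under product multinomial sampling $I$ is partitioned into blocks carrying independent multinomial samples, and $Z$ is spanned by the indicators of the blocks. Simple multinomial sampling is the case of one block. We assume $Z\subset H$ [cf. Haberman (1974)].

Write $(x,y)=\sum x_iy_i$, $\langle x,y\rangle=\sum m_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Let $\pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $H$. With $e^i$ the $i$th unit vector, put
$$k_i=\pi(e^i/m),\qquad \kappa_i=\|k_i\|^2,\qquad \kappa=\max_i\kappa_i,\qquad \Lambda=\log(1/\kappa).$$
Then $(\pi x)_i=\langle k_i,x\rangle$. For any orthonormal basis $f^1,\dots,f^p$ of $H$,
$$\kappa_i=\sum_a(f^a_i)^2,\qquad \sum_im_i\kappa_i=p,\qquad x_i^2\le\kappa_i\|x\|^2\quad(x\in H).\tag{2.1}$$

Let $L=\pi((n-m)/m)$. The mle $\hat u=\log\hat m$ is the solution in $H$, unique if it exists, of
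$$\pi(e^{\hat u-u}-1)=L.\tag{2.2}$$
For $x\in H$ the variance of $\langle x,L\rangle$ is the squared distance from $x$ to $Z$. Thus $v_i=EL_i^2\le\kappa_i$.

We shall center at the mle $\bar u$ of the fictitious table $m(1-v/2)$. For $\kappa<2$ this table is positive, so $\bar u$ exists. Under Poisson sampling the table is obtained by subtracting half the leverage from each expected count, which reverses the adjustment of Firth (1993). Put $g=e^{\bar u-u}$ and define an operator $A$ on $H$ by $Ax=\pi(gx)$. The equation for $\bar u$ is
$$\pi(g-1+v/2)=0.\tag{2.3}$$

A *contrast* is a vector $c$ which is $(\cdot,\cdot)$-orthogonal to $Z$ but not to $H$. Let $w_c=\pi(c/m)$, so that $(c,x)=\langle w_c,x\rangle$ on $H$. The classical variance and the corrected variance are
$$\sigma^2(c)=\|w_c\|^2,\qquad \bar\sigma^2(c)=\operatorname{Var}\langle A^{-1}w_c,L\rangle.$$

**3. Normal and nonnormal limits.** All objects may vary along a sequence whose index is suppressed. We call $\nu$ a *limit law* of the sequence if the mle exists with probability tending to 1 and $(c,\hat u)-d$ converges in distribution to $\nu$ for some contrasts $c$ and constants $d$. Any scaling is absorbed in $c$. Let $\mathscr E_s$ be the set of nondegenerate laws of the form $s^{-1}\sum_{j=1}^s\delta_{a_j}$ on the real line.

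THEOREM 1. *Consider arbitrary log-linear models under Poisson or product multinomial sampling. Assume that*
$$\kappa\to0\quad\text{and}\quad\theta=\limsup\kappa^2p/\Lambda<16.\tag{N}$$
*Then the mle exists with probability tending to 1, and for every sequence of contrasts*
$$(c,\hat u-\bar u)/\bar\sigma(c)\to_d N(0,1).$$
*Moreover $\bar\sigma(c)/\sigma(c)\le\kappa^{-\theta/32-o(1)}$. If $\kappa^2p\to0$, then $\bar\sigma(c)/\sigma(c)\to1$.*

The next theorem shows that both constants, 16 and 32, are exact.

THEOREM 2. *Under Poisson sampling, and also under simple multinomial sampling, each of the following holds for some sequence of log-linear models with $\kappa\to0$. In* (a) *and* (b), *$c=e^1-e^2$.*

(a) *For given $0<\theta<16$: $\kappa^2p/\Lambda\to\theta$ and*
$$\kappa^{\theta/32}(c,\hat u-u)/\sigma(c)\to_dN(0,1).$$

(b) *For given $x\in\mathbf R$: $\kappa^2p=16(\Lambda+x)+o(1)$ and, with $\xi$ standard normal,*
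$$(c,\hat u-u)\to_d2\operatorname{arsinh}\big(e^{x/2}\xi/\sqrt2\big).$$

(c) *For given $s\ge2$ and $\theta>8s$: $\kappa^2p/\Lambda\to\theta$ and every member of $\mathscr E_s$ is a limit law.*

These models are constructed for the purpose. The same phenomenon occurs, at the same order of $\kappa^2p$, in the smallest indecomposable hierarchical model.

THEOREM 3. (a) *Let the models be decomposable with boundedly many generators, under Poisson or product multinomial sampling. If $\kappa\log p\to0$, then for every sequence of contrasts there are constants $d$ with $((c,\hat u)-d)/\sigma(c)\to_dN(0,1)$.*

(b) *Assume Poisson or simple multinomial sampling, and fix $s\ge2$. There are three-way tables following the model of no three-factor interaction, with $\kappa\to0$ and $\kappa^2p=O(\Lambda)$, for which every member of $\mathscr E_s$ is a limit law.*

(c) *Let $\nu$ be any probability distribution on $\mathbf R$, and let $\Omega(t)\to\infty$ as $t\to\infty$. For the model and sampling schemes of* (b), *there are tables with $\kappa\to0$ and $\kappa^2p\le\Omega(1/\kappa)\Lambda$ which have $\nu$ as a limit law.*

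Theorem 1 follows from two propositions. The first is deterministic and is the source of the constant. It bounds the information that can be lost in passing from $u$ to $\bar u$.

PROPOSITION 1. *Let $\kappa\to0$ and $\theta=\limsup\kappa^2p/\Lambda<\infty$. Then*
$$\Delta:=\sum_im_i\frac{(g_i-1)^2}{g_i+1}=O(\kappa p),$$
*and the eigenvalues of $A$ lie between $\kappa^{\theta/32+o(1)}$ and $O(\Lambda)$. If $\kappa^2p\to0$, then $\|\bar u-u\|_\infty\to0$.*

The second linearizes the mle about $\bar u$. This is possible while the smallest eigenvalue of $A$ is well above $\sqrt\kappa$. We write $Y=O^*(a)$ if $Y=o_p(a\kappa^{-\varepsilon})$ for every $\varepsilon>0$.

PROPOSITION 2. *Under* (N) *the mle exists with probability tending to 1. For every sequence of unit vectors $w\in H$,*
$$\langle w,A(\hat u-\bar u)\rangle=\langle w,L\rangle+O^*\big(\kappa^{(16-\theta)/32}\big).$$

**4. Proofs—normal limits.** We assume $\kappa\le1/4$. The letter $C$ denotes constants which do not depend on the model.

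PROOF OF PROPOSITION 1. Put $h=\bar u-u$ and $\delta=v/2$. By (2.1), $\|\delta\|^2\le\kappa p/4$. Let $F_i=h_i(g_i-1+\delta_i)$. Taking the inner product of (2.3) with $h$ gives $\sum m_iF_i=0$.

We have $F_i<0$ only if $1-\delta_i<g_i<1$. In that case $1-g_i\ge(1-\delta_i)|h_i|$, so
$$F_i\ge(1-\delta_i)h_i^2-\delta_i|h_i|\ge-\frac{\delta_i^2}{4(1-\delta_i)}.$$
Consequently
$$\sum m_iF_i^+=\sum m_iF_i^-\le(1+\kappa)\kappa p/16.\tag{4.1}$$
Further, $h_i(g_i-1)\le2F_i^+$ unless $|g_i-1|\le2\delta_i$, and in that case $h_i(g_i-1)\le C\delta_i^2$. Hence
$$\sum m_ih_i(g_i-1)\le C\kappa p.\tag{4.2}$$

The bound on $\Delta$ follows from $(g-1)^2/(g+1)\le h(g-1)$. The inequality $g\le3+3(g-1)^2/(g+1)$ and (2.1) give $\|A\|\le3+3\kappa\Delta=O(\Lambda)$. We also have
$$h_i^2\le(1+h_i^-)\,h_i(g_i-1).\tag{4.3}$$
Thus $\|h\|_\infty^2\le\kappa\|h\|^2\le C(1+\|h\|_\infty)\kappa^2p$, which proves the last assertion.

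It remains to bound the smallest eigenvalue. Suppose that there are constants $b'>b>\theta/32$ and, along a subsequence, unit vectors $w\in H$ with $\langle w,gw\rangle\le\kappa^{b'}$. Put
$$D=b\Lambda,\qquad d=\frac{\theta}{16b}<2,\qquad S=\{i:h_i\le-D\},\qquad M=\sum_{i\in S}m_i.$$
We shall find two orthogonal vectors in $H$ which together put more weight on $S$ than (2.1) allows.

Outside $S$ we have $g_i>\kappa^b$. Therefore
$$\zeta^2:=\sum_{i\notin S}m_i(1+g_i)w_i^2\le2\kappa^{b'-b}.\tag{4.4}$$
In particular $\|w1_S\|\to1$, and $\liminf\kappa M\ge1$ by (2.1).

The set $S'=\{i:h_i\le-\sqrt\Lambda\}$ eventually contains $S$. On $S'$ we have $F_i=(1-o(1))|h_i|$ uniformly, so (4.1) gives
$$\sum_{i\in S'}m_i|h_i|\le(d+o(1))D/\kappa.\tag{4.5}$$
Passing to a further subsequence, we may assume $\kappa M\to a$ with $1\le a\le d$.

By (4.2) and (4.3), the cells outside $S'$ contribute $O(\Lambda^{3/2}/\kappa)$ to $\|h\|^2$. On $S'\setminus S$ we have $h_i^2\le D|h_i|$, and the cells of $S$ account for at least $DM$ in (4.5). Hence
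$$\|h1_{S^c}\|^2\le(d-a+o(1))D^2/\kappa.\tag{4.6}$$
From (4.5), (4.6) and $\|w\|_\infty\le\sqrt\kappa$ we get $\langle h,w\rangle=O(D\kappa^{-1/2})$.

Next take the inner product of (2.3) with $w$. This gives
$$\langle w,1_S\rangle=\langle w1_S,g+\delta\rangle+\langle w1_{S^c},g-1+\delta\rangle.$$
By the Schwarz inequality and (4.4),
$$|\langle w,1_S\rangle|\le(\kappa^b+\kappa)\sqrt M+\zeta(\sqrt\Delta+\|\delta\|)=o(\kappa^{-1/2}).$$

The vector $z=h-\langle h,w\rangle w$ belongs to $H$ and is orthogonal to $w$. The last two estimates give $\langle z,1_S\rangle\le-(a-o(1))D/\kappa$. The Schwarz inequality now yields
$$\|z1_S\|^2\ge(a-o(1))D^2/\kappa,$$
while (4.4) and (4.6) yield
$$\|z1_{S^c}\|^2\le(d-a+o(1))D^2/\kappa.$$
So $\liminf\|z1_S\|^2/\|z\|^2\ge a/d$.

By (2.1), $w_i^2+z_i^2/\|z\|^2\le\kappa$. Multiply by $m_i$ and sum over $S$. In the limit, $1+a/d\le a$. But then
$$1\le a(1-1/d)\le d-1<1,$$
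a contradiction. □

Three lemmas prepare the proof of Proposition 2. Under product multinomial sampling, $L=\sum_\nu X_\nu$, where $X_\nu$ is the centered value of $k_i$ at the cell of the $\nu$th observation. These vectors are independent, and
$$EX_\nu=0,\qquad\|X_\nu\|\le2\sqrt\kappa\le1,\qquad\sum_\nu E\langle x,X_\nu\rangle^2\le\|x\|^2.\tag{4.7}$$
Under Poisson sampling the same representation holds if the counts are replaced by independent binomial variables with parameters $(N,m_i/N)$. As $N\to\infty$, all polynomial and exponential moments converge. It therefore suffices to prove the lemmas under (4.7).

LEMMA 1. *For fixed $r\ge1$ and $t\ge0$, $E|L_i|^re^{t|L_i|}\le C_{r,t}\kappa_i^{r/2}$.*

PROOF. If $\kappa_i=0$, then $L_i=0$. Otherwise $Y=L_i/\sqrt{\kappa_i}$ has variance at most 1 and is a sum of independent centered terms bounded by 1. Thus $Ee^{\tau Y}\le\exp(e^{|\tau|})$ for all $\tau$. □

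We use the inequality of Efron and Stein (1981) in the following form. If $Y$ is a function of independent variables, and $Y_\nu$ is a function of all but the $\nu$th, then $\operatorname{Var}Y\le\sum_\nu E(Y-Y_\nu)^2$. For a tensor $B$ on $H$, let $|B|$ be its Hilbert–Schmidt norm and $B[x]$ its contraction with $x$ in the first argument. By (4.7),
$$\sum_\nu E|B[X_\nu]|^2\le|B|^2.\tag{4.8}$$

LEMMA 2. *If $F$ is a polynomial of degree at most 4 on $H$, then*
$$\operatorname{Var}F(L)\le C\sum_{j=1}^4|E\nabla^jF(L)|^2.$$

PROOF. Let $X_\nu'$ be an independent copy of $X_\nu$, and put $L'=L-X_\nu+X'_\nu$. Expand both $F(L)$ and $F(L-X_\nu)$ about $L'$. The terms whose increments involve only $X_\nu'$ cancel, so
$$|F(L)-F(L-X_\nu)|\le C\sum_{j\ge1}|\nabla^jF(L')[X_\nu]|.$$
The vector $L'$ is independent of $X_\nu$ and has the law of $L$. The Efron–Stein inequality and (4.8) give
$$\operatorname{Var}F(L)\le C\sum_{j\ge1}E|\nabla^jF(L)|^2.$$
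The entries of $\nabla^jF$ have lower degree than $F$. Write their second moments as squared mean plus variance and use induction on the degree. □

Put
$$W=-\tfrac12\pi(L^2-v),\qquad V=LW+\tfrac16L^3.$$

LEMMA 3. (i) *For $y\in\mathbf R^I$, $E\langle y,L^2-v\rangle^4\le C\kappa^2\|y\|^4$. In particular $EW_i^4\le C\kappa^2\kappa_i^2$.*

(ii) *For a unit vector $w\in H$, $E\langle w,V\rangle^2\le C(\kappa^2+\kappa^3p)$.*

PROOF. (i) The symmetric operator $Bx=\pi(yx)$ on $H$ satisfies
$$|B|^2\le\sum_a\|yf^a\|^2\le\kappa\|y\|^2.\tag{4.9}$$
The variable in question is $Q=\langle L,BL\rangle-E\langle L,BL\rangle$. Lemma 2 gives $EQ^2\le C|B|^2$.

The first two derivatives of $Q^2$ are $4QBL$ and $8BL\otimes BL+4QB$. The third is linear in $L$, and the fourth has norm at most $24|B|^2$. Since $E\|BL\|^2\le|B|^2$, all four expectations have norm at most $C|B|^2$. Applying Lemma 2 to $Q^2$ gives $EQ^4\le C|B|^4$. For $W_i$ take $y=k_i$.

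(ii) We have $\langle w,V\rangle=F(L)$, where
$$F(x)=\tfrac16\langle w,x^3\rangle-\tfrac12\langle wx,\pi(x^2-v)\rangle.$$
This is a cubic form $G[x,x,x]$ plus a linear form. Apply (4.9) with $y=wf^a$ and with $y=\pi(wf^a)$, and sum over $a$. Since $\sum_a\|wf^a\|^2\le\kappa$, we obtain $|G|\le\kappa$.

Next, $E\nabla^2F(L)=0$, and for $y\in H$
$$|E\nabla F(L)[y]|=\big|\tfrac12\langle wv,y\rangle-E\langle wL,\pi(Ly)\rangle\big|\le\tfrac32\kappa\|y\|.$$
Thus $\operatorname{Var}F(L)\le C\kappa^2$ by Lemma 2. Finally $EF(L)=\sum_\nu EG[X_\nu,X_\nu,X_\nu]$. By the Schwarz inequality and (4.8),
$$(EF(L))^2\le|G|^2\sum_\nu E\|X_\nu\|^4\le4\kappa^3p.\qquad\square$$

PROOF OF PROPOSITION 2. Let $\alpha$ be the minimum of 1 and the smallest eigenvalue of $A$. Proposition 1 gives
$$\|A\|=O^*(1),\qquad\alpha^{-1}=O^*(\kappa^{-\theta/32}),\qquad\Delta=O^*(\kappa^{-1}),$$
$$\operatorname{tr}A=\sum m_ig_i\kappa_i=O^*(\kappa^{-2}).$$
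By Lemma 3, $\|W\|_\infty^2\le\kappa\|W\|^2=O_p(\kappa^2p)=O_p(\Lambda)$. Hence $\Gamma=\exp(2\|W\|_\infty)=O^*(1)$.

Put $U=L+W$. We first show that $\bar u+U$ nearly solves (2.2). Define $R$ by
$$e^U=1+U+\tfrac12L^2+V+R.$$
Then
$$|R_i|\le C\Gamma\big(L_i^4e^{|L_i|}+W_i^2\big).$$
For $|L_i|\le1$ this follows from Taylor's formula. For $|L_i|>1$ each term in the definition of $R_i$ is at most $Ce^{|L_i|+|W_i|}$. Lemmas 1 and 3 give
$$EV_i^2\le C\kappa^2\kappa_i,\qquad E(R_i/\Gamma)^2\le C\kappa^2\kappa_i^2.\tag{4.10}$$

By (2.3) and the definition of $W$, the residual is
$$\rho:=L-\pi(ge^U-1)=\pi\big[(1-g)(U+\tfrac12L^2)-g(V+R)\big].\tag{4.11}$$
Test this against unit vectors of $H$ and apply the Schwarz inequality with weights $m(1+g)$ and $mg$. We find
$$\|\rho\|^2\le C(1+\|A\|)\sum_im_i\left\{\frac{(g_i-1)^2}{g_i+1}\big(U_i+\tfrac12L_i^2\big)^2+g_i(V_i+R_i)^2\right\}.$$
The right side is $O^*(\kappa\Delta+\kappa^2\operatorname{tr}A)$, so $\|\rho\|=O^*(1)$.

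We now locate the exact solution by a standard convexity argument [cf. Spokoiny (2026)]. For $x\in H$ let $\mathcal Q(x)=\langle x,ge^Ux\rangle$. By (2.1),
$$\mathcal Q(x)\ge e^{-1}\Big(\alpha-\sum_im_ig_i\kappa_i1(|U_i|>1)\Big)\|x\|^2.$$
Since $P(|U_i|>1)\le C(EL_i^8+EW_i^4)\le C\kappa^4$, the sum is $O^*(\kappa^2)$. With probability tending to 1, therefore, $\mathcal Q(x)\ge\alpha\|x\|^2/3$ for all $x\in H$.

Consider the convex function $r\mapsto\langle ge^U,e^r-r\rangle-\langle\rho,r\rangle$ on $H$. In the ball $\|r\|\le\kappa^{-1/2}$ we have $\|r\|_\infty\le1$. There the derivative at $r$ in the direction $r$ is at least
$$\tfrac12\mathcal Q(r)-\|\rho\|\,\|r\|.$$
Because $\theta<16$, we have $\|\rho\|\sqrt\kappa/\alpha\to_p0$. With probability tending to 1 the derivative is thus positive on the whole boundary, and there is an interior minimizer $r$. It satisfies
$$\pi\big(ge^U(e^r-1)\big)=\rho.\tag{4.12}$$
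This says that $\hat u=\bar u+U+r$ solves (2.2). Also $\mathcal Q(r)\le2\|\rho\|\,\|r\|$, whence
$$\mathcal Q(r)\le12\|\rho\|^2/\alpha=O^*(1/\alpha).$$

Taking inner products with $w$ in (4.11) and (4.12) gives
$$\begin{aligned}\langle w,A(\hat u-\bar u)-L\rangle={}&\langle w,W-V\rangle+\langle w(1-g),\tfrac12L^2+V\rangle-\langle w,gR\rangle\\&-\langle w,g(e^U-1)r\rangle-\langle w,ge^U(e^r-1-r)\rangle.\end{aligned}$$
The first term is $O^*(\sqrt\kappa)$ by Lemma 3. The second has expected modulus at most
$$C\kappa\sum m_i|w_i|\,|1-g_i|\le C\kappa\big((1+\|A\|)\Delta\big)^{1/2}=O^*(\sqrt\kappa).$$
By (4.10), the third, divided by $\Gamma$, has expected modulus at most
$$C\kappa\sum m_ig_i|w_i|\kappa_i\le C\kappa\big(\|A\|\,\kappa\operatorname{tr}A\big)^{1/2}=O^*(\sqrt\kappa).$$
Since $e^{-t}(e^t-1)^2\le t^2e^{|t|}$, the fourth has modulus at most
$$\mathcal Q(r)^{1/2}\Big(\Gamma\sum m_ig_iw_i^2U_i^2e^{|L_i|}\Big)^{1/2}=O^*\big(\sqrt{\kappa/\alpha}\big).$$
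The fifth has modulus at most $\|w\|_\infty\mathcal Q(r)=O^*(\sqrt\kappa/\alpha)$. All five are $O^*(\kappa^{1/2-\theta/32})$. □

PROOF OF THEOREM 1. Scale $c$ so that $w=A^{-1}w_c$ has norm 1. Write $w=w_0+z$ with $z\in Z$ and $w_0\perp Z$. Then $\bar\sigma(c)=\|w_0\|$.

Since $z^2\in Z\subset H$, equation (2.3) gives $\langle z,Az\rangle=\langle z^2,1-v/2\rangle\ge\|z\|^2/2$. On the other hand $\langle w,Az\rangle=(c,z)=0$, so $\langle z,Az\rangle\le\|A\|\,\|w_0\|\,\|z\|$. It follows that $\|z\|\le2\|A\|\,\|w_0\|$ and $1/\bar\sigma(c)=O(\Lambda)$. Proposition 2 now gives
$$(c,\hat u-\bar u)/\bar\sigma(c)=\langle w_0,L\rangle/\|w_0\|+o_p(1).$$
By (4.7) and the Berry–Esseen theorem, the leading term is within $C\sqrt\kappa$ of $N(0,1)$ in Kolmogorov distance.

The bound on $\bar\sigma/\sigma$ follows from $\bar\sigma\le1$, $\sigma=\|Aw\|$ and Proposition 1. If $\kappa^2p\to0$, then $\|A-\mathrm{Id}\|\to0$. As $Aw\perp Z$, both $\sigma$ and $\bar\sigma$ then tend to 1. □

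PROOF OF THEOREM 3(a). For a set $E$ of factors let $n^E,m^E,c^E$ be the marginal tables, and put $\xi^E=(n^E-m^E)/m^E$. We use the following facts from Sauermann [(1989), (5.1), Lemma 6 and the proofs of Propositions 3 and 4]. With plus signs for the generators and minus signs for their separators,
$$\hat u-u=\sum_E\pm\log(1+\xi^E),\qquad L=\sum_E\pm\xi^E.$$
For these sets $E$, with $a$ running over the marginal cells,
$$m_a^E\ge1/\kappa,\qquad\sum_a(c_a^E)^2/m_a^E\le\sigma^2(c).$$
If $\kappa\log p\to0$, then $\max_{E,a}|\xi_a^E|\to_p0$.

Let $\varphi(t)=\log(1+t)-t$ for $|t|\le1/2$, continued along its tangents outside this interval. Then $|\varphi'(t)|\le2|t|$. With probability tending to 1,
$$(c,\hat u-u)=(c,L)+\sum_E\pm Y_E,\qquad Y_E=\sum_ac_a^E\varphi(\xi_a^E).$$
Apply the Efron–Stein inequality, deleting one observation at a time, and use the binomial approximation in the Poisson case. This gives
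$$\operatorname{Var}Y_E\le4\sum_a\Big(\frac{c^E_a}{m_a^E}\Big)^2E\Big[n_a^E\big(|\xi_a^E|+1/m_a^E\big)^2\Big].$$
The expectations are bounded, because $n_a^E=m_a^E(1+\xi_a^E)$ and $E|\xi^E_a|^j\le C(m_a^E)^{-j/2}$ for $j\le3$. Thus $\operatorname{Var}Y_E\le C\kappa\sigma^2(c)$. There are boundedly many sets $E$, and $(c,L)/\sigma(c)\to_dN(0,1)$. □

**5. Proofs—nonnormal limits.** In both constructions the mle subtracts a common amount from $s$ distinguished counts. The rest of the table makes this amount almost as large as the smallest of them. The following lemma describes the effect.

LEMMA 4. *Fix $s\ge2$ and let $\mu\to\infty$. Let $(n_j-\mu)/\sqrt\mu$, $j\le s$, converge jointly to independent standard normal variables. Suppose that, with probability tending to 1, the numbers $\hat m_j=n_j-\hat\lambda$ are positive and*
$$\sum_{j=1}^s\log\frac{n_j-\hat\lambda}{\mu}+\psi(\hat\lambda)=0.\tag{5.1}$$
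*Here $\psi$ is a random decreasing function such that $\psi(\lambda)/\log\mu\to_p\beta>0$ for every deterministic $\lambda\sim\mu$.*

(i) *If $0<\varepsilon<\min(\beta/s,1/2)$, then $P(|\hat\lambda-\mu|<\mu^{1-\varepsilon})\to1$.*

(ii) *If $\beta>s/2$ and $J$ is the index of the smallest $n_j$, then $J$ is asymptotically uniform and*
$$\frac{\log\hat m_j}{\log\mu}=\frac12-\Big(\beta-\frac s2\Big)1(j=J)+o_p(1).$$

PROOF. The left side of (5.1) decreases in $\hat\lambda$. At $\mu-\mu^{1-\varepsilon}$ it equals $(\beta-s\varepsilon+o_p(1))\log\mu$, which is positive with probability tending to 1. Also $\hat\lambda<n_1=\mu+O_p(\sqrt\mu)$. This proves (i).

By (i) and monotonicity, $\psi(\hat\lambda)=(\beta+o_p(1))\log\mu$. The numbers $y_j=\hat m_j/\sqrt\mu$ therefore have product $\mu^{s/2-\beta+o_p(1)}$. If $\beta>s/2$, the smallest of them, $y_J$, tends to zero. For $j\ne J$, the number $y_j=y_J+(n_j-n_J)/\sqrt\mu$ is bounded away from 0 and infinity in probability. This gives the expansion. The law of $J$ follows from the symmetry of the normal limit. □

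In case (ii), every member of $\mathscr E_s$ is a limit law. Indeed, let $a_1,\dots,a_s$ have mean $\bar a$. Put
$$c_j=-\frac{a_j-\bar a}{(\beta-s/2)\log\mu}$$
on the distinguished cells, and $c_i=0$ elsewhere. Then $\sum c_i=0$ and
$$(c,\hat u)+\bar a=a_J+o_p(1).\tag{5.2}$$

PROOF OF THEOREM 2. Let $\mu\to\infty$ through the integers. For fixed $\beta>0$ and $x$ put
$$b=\beta\log\mu+x,\qquad q=\lfloor16\mu^2b\rfloor,\qquad G=\frac q{4\mu}-s.$$
Define $m$ and a vector $\gamma$ as follows.

| Cells | $m_i$ | $\gamma_i$ |
|---|---|---|
| $1,\dots,s$ | $\mu$ | $1$ |
| $q$ further cells | $\mu$ | $-1/(4\mu)$ |
| one cell | $\mu^5$ | $2G$ |
| one cell | $\mu^9$ | $-G$ |

Let $H=\{y:(\gamma,y)=0\}$. This space contains the constants and $\log m$, and $p=q+s+1$. We have
$$\kappa_i=\frac1{m_i}-\frac{\gamma_i^2/m_i^2}{\sum_j\gamma_j^2/m_j}.$$
Hence $\kappa=\mu^{-1}(1+O(\mu^{-2}))$ and $\kappa^2p=16b+o(1)$.

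Under multinomial sampling with total $N$, the first $s+q$ counts are within $(s+q)\mu/N\to0$ of independent Poisson variables in total variation. Indeed, the two laws agree given the sum of these counts, and the distance between a binomial $(N,t)$ and a Poisson $(Nt)$ law is at most $t$ [Barbour and Hall (1984)]. For the last two cells we use only $n_i-m_i=O_p(\sqrt{m_i})$. So the same calculation covers both sampling schemes.

With probability tending to 1 all counts are positive, and the mle exists. The likelihood equations say that $\hat m=n-\hat\lambda\gamma$ and $(\gamma,\hat u-u)=0$. This is (5.1), with the decreasing function
$$\psi(\lambda)=\sum_{i>s}\gamma_i\log\frac{n_i-\lambda\gamma_i}{m_i}.$$

Take a deterministic $\lambda\in[0,2\mu]$. The last two cells contribute $O_p(G\mu^{-5/2}+G^2\mu^{-4})=o_p(1)$. For the other $q$ cells put $t_i=(n_i-\mu)/\mu+\lambda/(4\mu^2)$. With probability tending to 1 all $|t_i|\le1/2$. Expanding the logarithm to second order gives
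$$\sum_i\log(1+t_i)=q\Big(\frac\lambda{4\mu^2}-\frac1{2\mu}\Big)+O_p\big(\sqrt{q/\mu}+q\mu^{-3/2}\big).$$
After multiplication by $-1/(4\mu)$ we obtain
$$\psi(\lambda)=b\,(2-\lambda/\mu)+o_p(1).\tag{5.3}$$
Thus Lemma 4 applies. Part (c) follows from (5.2) with $\beta=\theta/16>s/2$.

Now let $s=2$. Lemma 4(i), (5.3) and monotonicity give $\psi(\hat\lambda)=b+o_p(1)$. Hence $\hat m_1\hat m_2=\mu^2e^{-b}(1+o_p(1))$. Since $\hat m_1-\hat m_2=n_1-n_2$,
$$2\sinh\frac{\hat u_1-\hat u_2}2=\frac{n_1-n_2}{\sqrt{\hat m_1\hat m_2}}=\sqrt{\frac2\mu}\;e^{b/2}\,\frac{n_1-n_2}{\sqrt{2\mu}}\,(1+o_p(1)).$$
For $c=e^1-e^2$ we have $(c,u)=0$ and $c/m\in H$, so $\sigma^2(c)=2/\mu$. Part (a) follows with $\beta=\theta/16$ and $x=0$. Part (b) follows with $\beta=1$. □

The three-way construction uses two known ideas. The mle of a common odds ratio is biased when there are many strata [Neyman and Scott (1948) and Breslow (1981)]. Also, systems of linear equations can be encoded in three-way tables [De Loera and Onn (2006)]. We give a direct encoding which multiplies the bias by a Fibonacci number.

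PROOF OF THEOREM 3(b). Let $r\to\infty$ and $R=2r$. Put $\phi_t=1$ for $t\le r$ and $\phi_t=\phi_{t-1}+\phi_{t-2}$ for $r<t\le R$. Write $\phi=\phi_R$ and define $\mu$, $k$ and $q$ by
$$\phi=6s\mu\log\mu,\qquad k=\lceil18\phi\mu/r\rceil,\qquad q=kr.$$
Then $r$ is of order $\log\mu$, and $q\sim18\phi\mu=108s\mu^2\log\mu$.

*The table.* Rows and columns are numbered $0,\dots,R$, and $l$ denotes the layer. The model $H$ of no three-factor interaction consists of the arrays
$$x_{ijl}=x_{i0l}+x_{0jl}-x_{00l}+\omega_{ij},\qquad\omega_{i0}=\omega_{0j}=0.$$
A rectangle with opposite corners $(i_0,j_0)$ and $(i_1,j_1)$ has the cross difference
$$\omega_{i_0j_0}-\omega_{i_0j_1}-\omega_{i_1j_0}+\omega_{i_1j_1}.$$
This is also the cross difference of $x$ in every layer. Each of the following constraints says that one cross difference vanishes:
$$\begin{aligned}\omega_{t-1,t}&=\omega_{t-1,t-1},&&2\le t\le R,\\ \omega_{tt}&=\omega_{t-1,t},&&2\le t\le r,\\ \omega_{t,t-2}&=\omega_{t-2,t-2},&&r<t\le R,\\ \omega_{tt}&=\omega_{t-1,t}+\omega_{t,t-2}-\omega_{t-1,t-2},&&r<t\le R.\end{aligned}$$
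Add the constraint $\omega_{ij}=0$, which is of the same kind, for each entry with $i,j\ge1$ that is not on a left side above, except for $\omega_{11},\omega_{R1},\dots,\omega_{R,s-1}$. These $s$ entries remain free. With $\tau=\omega_{11}$, the constraints force $\omega_{tt}=\phi_t\tau$.

Let $(d_0,\dots,d_s)=(R,1,\dots,s-1,0)$. The rectangle with $(i_0,j_0)=(0,d_{j-1})$ and $(i_1,j_1)=(R,d_j)$ has cross difference $\eta_j=\omega_{Rd_j}-\omega_{Rd_{j-1}}$. Under the constraints,
$$\eta_1+\dots+\eta_s=-\phi\tau.\tag{5.4}$$

We take $u=\log\mu+My$, where $M$ is large and $y\in H$ is defined layer by layer. Let $a_{ij}=1(1\le i=j\le r)$. There are $k$ *ordinary* layers with
$$y_{ijl}=a_{ij}+1(i=0)+1(j=0)-1.$$
There is also one layer for the rectangle of each constraint and of each $\eta_j$. In such a layer
$$y_{ijl}=a_{ij}+12\{1(i=i_0)+1(j=j_0)\}+4\{1(i=i_1)+1(j=j_1)\}-K,$$
where $K=6$ for a constraint and $K=8$ for an $\eta_j$.

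Call a cell *heavy*, *light* or *void* according as $y$ is positive, zero or negative there. In an ordinary layer $(0,0)$ is heavy. The rest of row 0 and column 0 is light, as are the cells $(t,t)$ with $1\le t\le r$. In each other layer, row $i_0$ and column $j_0$ are heavy. The cell $(i_1,j_1)$ is heavy for a constraint and light for an $\eta_j$. These last $s$ light cells are the distinguished cells. All remaining cells are void.

Let $H_0$ consist of the $x\in H$ which vanish on the heavy cells. For such $x$ all constraints hold, the distinguished cells carry $\eta_1,\dots,\eta_s$, and in the ordinary layers
$$x_{ttl}=x_{t0l}+x_{0tl}+\tau,\qquad1\le t\le r.\tag{5.5}$$
Conversely, $\tau$ and the light values may be prescribed subject only to (5.4) and (5.5). Since $|\omega_{ij}|\le|\eta_1|+\dots+|\eta_s|$, we have
$$\|x\|_\infty\le4s\max_{\text{light}}|x|,\qquad x\in H_0.\tag{5.6}$$
In particular the heavy and light values determine an element of $H$.

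*The limit $M\to\infty$.* Keep $r$ fixed, and index cells by a single letter. Under multinomial sampling let $M$ run through values for which $\sum m_i$ is an integer.

Unit vectors of $H$ have light values bounded by $\mu^{-1/2}$ and heavy values tending to zero. They are therefore bounded, with limit points in $H_0$. By (5.6), $\limsup_M\kappa\le16s^2/\mu$. Also
$$p=R^2+(2R+1)(k+O(R^2))=O(\mu^2\log\mu).$$
Thus $\kappa\to0$ and $\kappa^2p=O(\Lambda)$ whenever $M=M(r)$ is large enough.

As $M\to\infty$, the void counts vanish with probability tending to 1. The light counts converge to independent Poisson $(\mu)$ variables, and the heavy counts are $m_i+O_p(\sqrt{m_i})$. We restrict attention to the event that all light counts are positive. Its limiting probability is $1-O(qe^{-\mu})$.

The mle then exists with probability tending to 1, since the cells with positive counts determine an element of $H$. The vector $\hat x=\hat u-u$ maximizes $\sum\ell_i(x_i)$ over $H$, where $\ell_i(t)=n_it-m_i(e^t-1)$. Each $\sup_t\ell_i(t)$ is $O_p(1)$, and $\sum\ell_i(\hat x_i)\ge0$. So each $\ell_i(\hat x_i)$ is bounded below in probability. It follows that $\hat x$ tends to zero on the heavy cells and is bounded on the light cells, hence bounded everywhere.

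The likelihood equations in directions from $H_0$ contain no heavy cells, and their void terms tend to zero. Therefore $\hat x$ converges in distribution to the unique maximizer of $\sum_{\text{light}}\ell_i$ over $H_0$. It suffices to prove the assertion for this reduced mle and then to choose $M(r)$ large enough.

*The reduced mle.* There are $q$ triples of cells in (5.5). The likelihood equations for $x_{t0l}$ and $x_{0tl}$ show that the residuals $n-\hat m$ of a triple have the form $(\zeta,-\zeta,-\zeta)$. Varying the $\eta_j$ with fixed sum shows that the distinguished cells have a common residual $\hat\lambda$. Varying $\tau$ gives
$$\sum\zeta=\phi\hat\lambda,$$
where the sum is over the triples.

Let $\xi=(\xi_0,\xi_1,\xi_2)$ be the values of $(n-\mu)/\mu$ on a triple. By (5.5), $\zeta=\zeta(\hat\tau)$, where $\zeta(\tau)$ solves
$$\log(1+\xi_0-\zeta/\mu)-\log(1+\xi_1+\zeta/\mu)-\log(1+\xi_2+\zeta/\mu)=\tau.$$
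This function is continuous and strictly decreasing. Let $\tau(\lambda)$ be the inverse of $\tau\mapsto\phi^{-1}\sum\zeta(\tau)$. Then (5.4) is equation (5.1), with the decreasing function $\psi(\lambda)=\phi\,\tau(\lambda)$.

With probability tending to 1, all the $\xi$ are uniformly small. Put $\bar\xi=(\xi_0-\xi_1-\xi_2)/3$. For $\tau=t/\mu$ with $t$ fixed, Taylor expansion of the implicit function gives
$$\frac{3\zeta}\mu=3\bar\xi-\frac t\mu+\frac12\big\{(\xi_1+\bar\xi)^2+(\xi_2+\bar\xi)^2-(\xi_0-\bar\xi)^2\big\}+O\big(|\xi|^3+\mu^{-3/2}\big).$$
Each square has expectation $2/(3\mu)$. Summing over the independent triples, we obtain
$$\sum\zeta(t/\mu)=q\Big(\frac19-\frac t3\Big)+O_p\big(\sqrt{q\mu}+q\mu^{-1/2}\big)=q\Big(\frac19-\frac t3+o_p(1)\Big).$$
For $\lambda\sim\mu$ we have $\phi\lambda/q\to1/18$. By monotonicity $\mu\tau(\lambda)\to_p1/6$, that is, $\psi(\lambda)/\log\mu\to_ps$. Lemma 4(ii) applies with $\beta=s$, and (5.2) completes the proof. □

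PROOF OF THEOREM 3(c). Choose $\nu_s\in\mathscr E_s$ converging weakly to $\nu$. Along the $s$th sequence of part (b), $\kappa^2p/\Lambda$ is bounded and $\Omega(1/\kappa)\to\infty$. We may therefore select a member with $\kappa<1/s$ and $\kappa^2p\le\Omega(1/\kappa)\Lambda$. We may also require that its mle exist with probability at least $1-1/s$, and that the centered contrast be within $1/s$ of $\nu_s$ in Prohorov distance. The selected members form the required sequence. □

**6. Discussion.** Sauermann's condition implies $\kappa^2p\to0$. By Theorem 1, the advantage of the bootstrap over the normal approximation in his range therefore consists, to first order, of a correction of location. The corrections $\bar u$ and $\bar\sigma$ in the larger range depend on the unknown $u$. We have not shown that they can be estimated, and we make no claim about the bootstrap there.

The examples contain very unequal cell expectations. For general log-linear models this affects only the constant. In the proof of Theorem 2, keep the first $s$ cells and replace the rest by the following:

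- $s$ cells with mean $\mu$ and $\gamma_i=-1$;
- three groups of $q$ cells with means $\mu,2\mu,4\mu$ and coefficients $-a,2a,-a$, where $a=1/(52\mu)$.

Again $H$ contains the constants and $\log m$. For $q\sim832s\mu^2\log\mu$ and $\lambda\sim\mu$, the expansion leading to (5.3) gives
$$\psi(\lambda)=\frac{qa}{8\mu}-\frac{13\lambda qa^2}{4\mu}+O_p(1)=(s+o_p(1))\log\mu.$$
So Lemma 4 applies. Nonnormal limits thus occur with all expectations within a factor 4 of each other, and with $p$ of order $N^{2/3}(\log N)^{1/3}$, where $N=\sum m_i$.

For the model of no three-factor interaction we have determined the order of the boundary but not its constant. We also do not know whether that model has nonnormal limits with $\kappa\to0$ when all its cell expectations are comparable.

## REFERENCES

BARBOUR, A. D. and HALL, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95** 473–480.

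BRESLOW, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* **68** 73–84.

DE LOERA, J. A. and ONN, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17** 806–821.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

EHM, W. (1986). On maximum likelihood estimation in high-dimensional log-linear models. I. The independent case. Preprint SFB 123, Univ. Heidelberg.

FAN, Y., DEMIRKAYA, E. and LV, J. (2019). Nonuniformity of p-values can occur early in diverging dimensions. *J. Mach. Learn. Res.* **20**. arXiv:1705.03604.

FIRTH, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* **80** 27–38.

HABERMAN, S. (1974). *The Analysis of Frequency Data.* Univ. Chicago Press, Chicago.

HABERMAN, S. (1977a). Maximum likelihood estimates in exponential response models. *Ann. Statist.* **5** 815–841.

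HABERMAN, S. (1977b). Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.* **5** 1148–1169.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

LIN, L., SU, F., MOU, W., DING, P. and WAINWRIGHT, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

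SAUERMANN, W. (1989). Bootstrapping the maximum likelihood estimator in high-dimensional log-linear models. *Ann. Statist.* **17** 1198–1216.

SPOKOINY, V. (2026). Estimation in high-dimensional SLS models: Finite sample expansions and sharp risk bounds. arXiv:2404.14227, revised version.

ZHAO, Q., SUR, P. and CANDÈS, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli* **28** 1835–1861.
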